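# LIMITS OF SMOOTHING WITH A FEW LINEAR FITS

Claude

*Autonomous unpublished manuscript*

Keywords: Smoothing, Nonparametric Regression, Spatial Adaptation, Lower Bounds

## Abstract

We consider regression on $[0,1]$ with Gaussian errors and a design density bounded above and below. The regression function is bounded and its derivative of integer order $s$ is bounded in $L^p$, $1\le p<2$. We find the minimax integrated squared error, up to constants independent of $J$, among all estimates whose value at each point is a function of $J$ linear statistics. The statistics may vary with the point and the design, and the function is arbitrary. Apart from an explicit logarithmic factor, the restriction lowers the effective smoothness from $s$ to $s(1-\lambda^J)$, where $\lambda=(1/p-1/2)/s$. Hence $\log\log n/\log(1/\lambda)+O(1)$ statistics per point are necessary and sufficient for the unrestricted minimax rate. For $s=1,2$ and fixed $J$, the same power of $n$, without the logarithm, is the exact rate for data dependent convex combinations of left, right and central running linear fits with $J$ spans. With three spans and a regression of bounded variation this rate is $n^{-7/11}$, against the unrestricted $n^{-2/3}$.

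## 1. Combining Linear Smoothers.

A simple way to let a smoother respond to local features is to compute a few linear fits at each point and let the data decide how to combine them. The Supersmoother of Friedman and Stuetzle (1982) does this with central running linear fits, usually of three spans. The Split Linear Smoother of McDonald and Owen (1984) also uses one sided windows. Marhoul and Owen (1984) show that pointwise convex combinations of such fits are consistent under conditions that permit jumps in the regression. They remark that for a Lipschitz regression the fits come close to the optimal rate of Stone (1982), and conclude that these methods give up little asymptotically.

We ask how far that conclusion extends to the regressions that motivate combining fits, those whose roughness is unevenly distributed. Two extremes are well understood. Over functions of bounded variation, for instance, the best linear smoother has squared error of order $n^{-1/2}$, and the best nonlinear one has error of order $n^{-2/3}$. Such gaps go back to Nemirovski, Polyak and Tsybakov (1985) and to Donoho and Johnstone (1998), which are the closest earlier results. Hartigan (1994) treats change points, and Sadhanala, Wang and Tibshirani (2016) treat higher dimensions. The gap is closed, at least up to logarithms, by wavelet shrinkage and by the variable bandwidth rules of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). These consult on the order of $\log n$ or more linear statistics at each point. The aggregation bounds of Bellec (2018) concern a different problem, in which the combining weights are the same at all points.

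We determine the rates between the two extremes. The lower bound of Theorem 1 does not depend on the form of the fits or on the rule that combines them. It holds for any $J$ linear statistics per point, local or not, so no choice of kernels, windows or basis functions avoids it. The weights in a practical smoother may use further information, such as local residual sums of squares. Theorem 2 therefore treats convex combinations of running linear fits whose weights depend on all the data.

Several tools are borrowed. The use of a vector annihilated by all the available statistics is standard in the theory of widths (Pinkus (1985)). Our two point inequality is a form of the constrained risk inequality of Brown and Low (1996). The estimate attaining the bound is a variant of the interval comparison rules cited above. A similar recursion of scales, also leading to an iterated logarithm, occurs for batched bandits (Perchet, Rigollet, Chassang and Snowberg (2016)).

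## 2. Notation.

The data are $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$. For a function $g$ we write $g(X)$ for the vector of the $g(X_i)$. The Euclidean norm is $\|\cdot\|$. Fix an integer $s\ge1$ and numbers $1\le p<2$ and $B\ge1$. Positive constants $c,C$ depend only on $s,p,B$ and may change from line to line. Throughout, $n$ exceeds a constant depending only on $s,p,B$.

An estimate $\hat m$ has *local rank at most $J$* if
$$\hat m(x)=\phi\big(x,X,A(x,X)Y\big),$$
where $A(x,X)$ is a $J\times n$ matrix and $A,\phi$ are measurable. Linear smoothers have local rank at most one.

Let $x$ lie in the range of the $X_i$ and differ from all of them. For $1\le k\le n$, the *central window of span $k$* consists of the $k$ nearest design points on each side of $x$, or as many as exist. The *left window* has the $k$ nearest on the left and the nearest one on the right. The *right window* is its mirror image. These are the windows of Marhoul and Owen, with $k=k_n-1$.

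A *running fit* is the value at $x$ of the least squares polynomial over a window. It has the form $\langle w,Y\rangle$, and is taken to be zero outside the range of the data. For a linear fit over a window $W$,
$$w_i=\frac{1+\tilde x\tilde X_i}{|W|},\qquad i\in W,$$
where the tilde denotes standardization by the window mean and standard deviation. Our upper bounds use degree $r=\max(1,s-1)$, so the fits are linear when $s\le2$.

Call an interval $I\subset[0,1]$ *typical* if it contains between $n|I|/(4B)$ and $4Bn|I|$ design points. Let $G$ be the event that all intervals of length at least $(\log n)^2/n$ are typical.

Put
$$\lambda=\frac{1/p-1/2}{s}\in(0,\tfrac12],\qquad s_J=s(1-\lambda^J),\qquad \ell=\lambda^J\log n .$$
The proofs use a sequence of scales depending on a parameter $L\in\{1,\,1+\ell\}$. Define $H$, $R$ and $\Gamma$ by
$$H^{2s_J+1}=n^{-(1-\lambda^J)}L^{\lambda-\lambda^J},\qquad R=H^{2s},\qquad \Gamma=nH^{2s+1}.$$
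Thus
$$R=\big(n^{-s_J}L^{s_J-s_1}\big)^{2/(2s_J+1)}=(\Gamma/n)^{2s/(2s+1)}. \tag{1}$$
Let $L_0=1$ and $L_j=L$ for $j\ge1$. Starting from $q_0=1$, put $q_{j+1}=(\Gamma q_j/L_j)^{1/\lambda}$. For $0\le j\le J$ let
$$H_j=Hq_j^{-\lambda},\qquad D_j=(Rq_j)^{1/2},\qquad M_j=\frac1{q_jH_j}.$$
Level $j$ describes a function with about $M_j$ bumps of width $H_j$ and height $D_j$. Such a function has integrated square about $R$, whatever the level.

## 3. Main Result.

This section gives the minimax risk at each local rank. The Lemmas it uses are stated and proved in section 5. We assume:

(I) The $X_i$ are i.i.d. with a fixed density on $[0,1]$ lying between $1/B$ and $B$.

(II) $Y_i=m(X_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. standard normal and independent of $X$.

(III) $m$ belongs to the class $\mathcal M$ of functions on $[0,1]$ with $\sup|m|\le1$ and $\|m^{(s)}\|_p\le1$. For $p=1$ the latter norm means the total variation of the right continuous function $m^{(s-1)}$.

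So $p=1$ allows jumps in the regression when $s=1$, and in its slope when $s=2$. Write
$$\operatorname{Risk}(\hat m)=\sup_{m\in\mathcal M}\mathrm E\int_0^1(\hat m(x)-m(x))^2\,dx .$$

**Theorem 1** *Assume (I)–(III). For all $J\ge1$, the infimum of $\operatorname{Risk}(\hat m)$ over estimates of local rank at most $J$ lies between $c\,R_{n,J}$ and $C\,R_{n,J}$, where*
$$R_{n,J}=n^{-2s_J/(2s_J+1)}\,\big(1+\lambda^J\log n\big)^{2(s_J-s_1)/(2s_J+1)}$$
*and $c,C$ do not depend on $n$ or $J$. The upper bound is attained by a pointwise convex combination of at most $J$ central running fits of degree $r$, truncated to $[-1,1]$.*

For $p=1$ the first few rates are as follows.

| | $J=1$ | $J=2$ | $J=3$ | unrestricted |
|---|---|---|---|---|
| $s=1$ | $n^{-1/2}$ | $n^{-3/5}(\log n)^{1/5}$ | $n^{-7/11}(\log n)^{3/11}$ | $n^{-2/3}$ |
| $s=2$ | $n^{-3/4}$ | $n^{-15/19}(\log n)^{3/19}$ | $n^{-63/79}(\log n)^{15/79}$ | $n^{-4/5}$ |

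**Proof:** Take $L=1+\ell$, so that $R=R_{n,J}$. Let $\ell_0$ and $\beta$ be the constants of Lemma 1, and let $J_0\ge 1$ be the largest integer with $\lambda^{J_0}\log n\ge\ell_0$. Until the last step assume $J\le J_0$.

For the lower bound we construct $J+1$ priors and show that, at every point, the estimate does badly under at least one of them.

*The priors.* Fix a constant $0<\kappa\le1/8$, and then a sufficiently small constant $\eta>0$. For $0\le j\le J$ let $h_j$ and $N_j$ be the largest integer powers of two not exceeding $\kappa(j+1)^6H_j$ and $(j+1)^2M_j$ respectively. Put $\delta_j=\eta(j+1)^{-3}D_j$. Lemma 1 gives $N_j\ge1$, $h_j\ge\kappa n^{-2/3}/2$, and
$$h_j/h_{j+1}\ge16e^{\beta L},\qquad nh_{j+1}\delta_j^2\le64\kappa\eta^2L_j\qquad(j<J), \tag{2}$$
$$N_jh_0\le\kappa,\qquad (j+1)N_j^{1/p}\delta_jh_j^{1/p-s}\le\eta(2/\kappa)^s, \tag{3}$$
$$N_jh_j\delta_j^2\ge\tfrac14\kappa\eta^2(j+1)^2R. \tag{4}$$

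The *cells of level $j$* are the dyadic intervals of length $h_j$ in $[0,1)$. Let $I_j(z)$ be the one containing $z$. Fix a smooth $g:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Put $g_{j,z}(t)=g((t-a)/h_j)$, where $a$ is the left end of $I_j(z)$.

For a given $j$, divide the cells of level $0$ into $1/(N_jh_0)$ groups, each consisting of $N_j$ cells spaced $1/N_j$ apart. The prior $\Pi_j$ chooses a group uniformly. Independently for each cell of that group it then draws the following independent variables:

- a point $z$ uniform in the cell;
- coefficients $\theta_0,\dots,\theta_{j-1}$ uniform on $[-\delta_j,\delta_j]$;
- a coefficient $\theta_j$ uniform on the two points $\{0,\delta_j\}$.

The *tower* over the cell is $\sum_{i\le j}\theta_ig_{i,z}$, and $m$ is the sum of the $N_j$ towers. By (3) the towers have disjoint supports. Hence
$$\sup|m|\le(j+1)\delta_j,\qquad \|m^{(s)}\|_p\le(j+1)N_j^{1/p}\delta_jh_j^{1/p-s}\|g^{(s)}\|_p .$$
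Since $N_j^{1/p}h_j^{1/p-s}\ge1$, (3) shows that $m\in\mathcal M$ when $\eta$ is small.

Let $\hat m$ have local rank at most $J$, and put
$$\rho(m,x)=\mathrm E_m\big((\hat m(x)-m(x))^2\mid X\big),\qquad \bar\rho_j(x)=\int\rho(m,x)\,\Pi_j(dm).$$
We claim that on $G$, for every $x\in[0,1)$,
$$\bar\rho_j(x)\ge cN_jh_j\delta_j^2\quad\text{for some } j\in\{0,\dots,J\}. \tag{5}$$
By (4), this implies $\sum_j(j+1)^{-2}\bar\rho_j(x)\ge cR$. The priors depend on neither $x$ nor $X$. Integrating over both therefore gives
$$\frac{\pi^2}{6}\operatorname{Risk}(\hat m)\ge cR\,\mathrm P(G),$$
which is the lower bound, by Lemma 2(a).

*Choice of level.* To prove (5), fix $x$ and a design in $G$. Let $P$ be the orthogonal projection onto the row space of $A(x,X)$, so that $\hat m(x)$ is a function of $PY$. Let $v_i=g_{i,x}(X)$. On $G$ we have $\|v_i\|^2\le12Bnh_i$.

Since $P$ has rank at most $J$, there is a nonzero vector $\gamma$ with
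$$\sum_{i=0}^J\gamma_iPv_i=0 .$$
Choose $j$ to maximize $3^{-j}|\gamma_j|$, and rescale so that $\gamma_j=1$. Then $|\gamma_i|\le3^{i-j}$ for all $i$, and in particular $\sum_{i<j}|\gamma_i|\le1/2$. The function
$$\psi=\delta_j\sum_{i\le j}\gamma_ig_{i,x}$$
therefore satisfies $\psi(x)\ge\delta_j/2$.

Put $\Delta=\|P\psi(X)\|$. If $j=J$ then $\Delta=0$. Otherwise the first part of (2) gives
$$\Delta=\delta_j\Big\|\sum_{i>j}\gamma_iPv_i\Big\|\le\delta_j\sum_{i>j}3^{i-j}(12Bnh_i)^{1/2}\le12\,\delta_j(12Bnh_{j+1})^{1/2}.$$
By the second part of (2), $\Delta^2\le\beta L_j$ when $\eta$ is small. Let $\Lambda=h_{j-1}/h_j$, with the conventions $h_{-1}=h_0$ and $I_{-1}=I_0$. Using (2) if $j\ge1$, and $L_0=1$ if $j=0$, we obtain
$$e^{\Delta^2}\le e\Lambda. \tag{6}$$

*Comparison of two regressions.* Suppose $m^+-m^-=\psi$. The likelihood ratio of $PY$ under $m^+$ relative to $m^-$ has second moment $e^{\Delta^2}$ under $m^-$. By the triangle and Cauchy–Schwarz inequalities, conditionally on $X$,
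$$\begin{aligned}\delta_j/2&\le \mathrm E_{m^+}|\hat m(x)-m^+(x)|+\mathrm E_{m^+}|\hat m(x)-m^-(x)|\\&\le\rho(m^+,x)^{1/2}+\big(e^{\Delta^2}\rho(m^-,x)\big)^{1/2}.\end{aligned}$$
With (6) this gives
$$\rho(m^+,x)+\Lambda\rho(m^-,x)\ge\delta_j^2/(8e). \tag{7}$$

Under $\Pi_j$ the chosen group contains $I_0(x)$ with probability $N_jh_0$. Condition on this event and on the sum $m_0$ of the towers over the other cells. For $u\in Q=[-\delta_j,\delta_j]^j$ put
$$m_u^-=m_0+\sum_{i<j}u_ig_{i,x},\qquad m_u^+=m_u^-+\delta_jg_{j,x}.$$
When $j=0$, $Q$ is a single point. Consider two disjoint events for the tower over $I_0(x)$.

- The event $\{z\in I_j(x),\ \theta_j=\delta_j\}$ has probability $h_j/(2h_0)$. On it $m=m_u^+$, with $u$ uniform on $Q$.
- The event $\{z\in I_{j-1}(x),\ \theta_j=0\}$ has probability $\Lambda h_j/(2h_0)$. On it $m=m_u^-$, with $u$ uniform on $Q$.

Pair $u$ with $u'=u-\delta_j(\gamma_0,\dots,\gamma_{j-1})$, so that $m_u^+-m_{u'}^-=\psi$. The pairing preserves volume. The fraction of $u\in Q$ with $u'\in Q$ is at least $1-\sum_{i<j}|\gamma_i|/2\ge3/4$. Integrating (7) over these $u$, and then averaging over $m_0$, gives
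$$\bar\rho_j(x)\ge N_jh_0\cdot\frac{h_j}{2h_0}\cdot\frac34\cdot\frac{\delta_j^2}{8e}.$$
This proves (5).

*The upper bound.* For $1\le j\le J$ let $S_j(x)$ be the central fit of degree $r$ and span
$$k_j=\lceil4^{-j}nH_j\rceil. \tag{8}$$
By Lemma 1, $n^{1/3}/(\log n)^2\le k_j\le n$. Put $t_1=0$, $t_{J+1}=\infty$, and
$$t_j^2=C_0(\log q_j)/k_j\qquad(2\le j\le J),$$
where $C_0$ is a large constant. Let $T_1=S_1$, and let $T_j$ be the point of $[S_j-t_j,S_j+t_j]$ nearest to $T_{j-1}$. Since $T_j$ lies between $T_{j-1}$ and $S_j$, the final value $T_J$ is a convex combination of $S_1,\dots,S_J$. It is also a function of them. Let $\hat m$ be $T_J$ truncated to $[-1,1]$.

The event $G^c$ and the points outside the range of the data together contribute at most $C/n\le CR$ to the risk. So assume $G$, and let $x$ lie within the range.

Write $S_j-m(x)=b_j+Z_j$, where $b_j$ is the conditional bias. Let $j$ be the last index with $|b_j+Z_j|\ge t_j$; there is one because $t_1=0$. Then $|T_j-m(x)|\le2|b_j+Z_j|$. For $i>j$ the $i$th interval contains $m(x)$, so step $i$ does not increase the error and leaves it at most $2t_i$. Hence
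$$|T_J-m(x)|\le2\min(|b_j+Z_j|,\,t_{j+1}).$$
Separating the cases $|Z_j|\le|b_j|$ and $|Z_j|>|b_j|$, we get
$$(\hat m(x)-m(x))^2\le16\sum_{j=1}^J\min(|b_j|,t_{j+1})^2+16\sum_{j=1}^JZ_j^2\,1\{|Z_j|\ge t_j/2\}. \tag{9}$$

For $1\le j<J$, Lemma 1 gives
$$t_{j+1}^2\le\frac{C(4/\lambda)^{j}\ell}{nH_{j+1}}\le C(4/\lambda)^jD_j^2 .$$
By Lemma 3 the first sum in (9) has integral at most $CR$.

Given $X$, the variable $Z_j$ is centered normal with variance at most $C/k_j$, by Lemma 2(b). Lemma 1(b) gives $1/k_j\le4^jD_{j-1}^2=4^jRq_{j-1}$. The term $j=1$ of the second sum therefore has mean at most $CR$. For $j\ge2$, Cauchy–Schwarz and the normal tail bound show that the mean is at most
$$Ck_j^{-1}\exp(-ck_jt_j^2)\le Ck_j^{-1}q_j^{-2}\le CR\,4^j/q_j,$$
provided $C_0$ is large. Since $q_j\ge2^{11j}$, these terms sum to at most $CR$.

*The case $J>J_0$.* For all $J\ge J_0$ we have $\ell<\ell_0/\lambda$. By Lemma 1(a) and (1), $1\le\Gamma\le C$ and $R_{n,J}$ is within constant factors of $n^{-2s/(2s+1)}$. The estimate built for $J_0$ thus gives the upper bound.

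For the lower bound use the prior $\Pi_0$ built for $J_0$. Repeat the comparison with $j=0$, $\psi=\delta_0g_{0,x}$ and $P$ the identity. Now $\Delta^2\le12B\eta^2\Gamma\le1$ for small $\eta$, so (6) holds. This recovers the classical bound
$$\operatorname{Risk}(\hat m)\ge cn^{-2s/(2s+1)}\quad\text{for every estimate }\hat m, \tag{10}$$
and completes the proof. ∎

## 4. Further Results.

This section counts the statistics needed for the minimax rate and then treats convex combinations with unrestricted weights. Conditions (I)–(III) remain in force.

**Corollary 1** *Estimates of local rank at most $J_n$ can have risk $O(n^{-2s/(2s+1)})$ if and only if*
$$J_n\ge\frac{\log\log n}{\log(1/\lambda)}-O(1).$$
*For functions of bounded variation the threshold is $\log_2\log n-O(1)$.*

**Proof** By Theorem 1, (1) and Lemma 1(a), the rate is attainable exactly when $\lambda^{J_n}\log n$ is bounded. ∎

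**Corollary 2** *Let $\hat m=\sum_\nu\phi_\nu(\langle a_\nu,Y\rangle)\psi_\nu$, where the vectors $a_\nu$, the shrinkage rules $\phi_\nu$ and the functions $\psi_\nu$ do not depend on $Y$. If at most $J$ of the $\psi_\nu$ are nonzero at any point, then $\operatorname{Risk}(\hat m)\ge cR_{n,J}$.*

**Proof** Such an estimate has local rank at most $J$. ∎

In particular, term by term shrinkage cannot attain the minimax rate in any basis or frame of bounded overlap, even one chosen for the given $n$ and design.

Call $\hat m$ a *$J$-span combination* if at each $x$ it is a convex combination of the left, right and central running linear fits for $J$ spans. The spans may depend on $n$, $x$ and $X$, but not on $Y$. The combining weights may depend on all the data in any way.

**Theorem 2** *Assume (I)–(III) with $s\in\{1,2\}$. For all $J\ge1$,*
$$e^{-CJ}\,n^{-2s_J/(2s_J+1)}\le\inf_{\hat m}\operatorname{Risk}(\hat m)\le C\,n^{-2s_J/(2s_J+1)},$$
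*where the infimum is over $J$-span combinations. The upper bound needs only central windows.*

**Proof** Take $L=1$, so that $R=n^{-2s_J/(2s_J+1)}$. The case $J>J_0$ follows from the case $J=J_0$ and (10), so assume $J\le J_0$.

For the lower bound define $h_j,N_j,\delta_j$ as before. Relations (2)–(4) still hold. Modify $\Pi_j$ by setting $\theta_i=0$ for $i<j$ and $\theta_j=\delta_j$. Then $m$ consists of $N_j$ bumps of height $\delta_j$, and $m(x)=\delta_j$ with probability at least $N_jh_j$.

Fix $x\in[1/4,3/4]$ and a design in the event $G_x$ of Lemma 2(c). Put $h_{J+1}=0$. The $J+1$ ranges
$$\big(nh_{j+1}/\kappa,\ nh_j/\kappa\big],\qquad 0\le j\le J,$$
are disjoint, so one of them contains no span. Fix its index $j$, and let $m$ be drawn from $\Pi_j$. Let $w$ be the weight vector of one of the fits, with span $k$.

Suppose $k>nh_j/\kappa$. The window lies within $4Bk/n$ of $x$, so it meets at most $8BkN_j/n+2$ bumps. Each bump covers at most $12Bnh_j$ design points. Thus $m$ is nonzero at no more than $C(kN_jh_j+nh_j)\le C\kappa k$ points of the window. Since $\|w\|^2\le U/k$,
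$$\langle w,m(X)\rangle\le\delta_j(CU\kappa)^{1/2}.$$
Here $C$ and $U$ do not depend on $\kappa$, and we choose $\kappa$ so that the right side is at most $\delta_j/2$.

Suppose instead $k\le nh_{j+1}/\kappa$. Then (2) gives $2k\delta_j^2\le128\eta^2\le1$. The window has at most $2k$ points, so $\langle w,m(X)\rangle\le\|w\|$.

By Lemma 4, with conditional probability at least $e^{-CJ}$ every fit has $\langle w,\varepsilon\rangle\le-\|w\|$. On that event every fit is at most $\delta_j/2$, and so is $\hat m(x)$. The event is independent of the draw of $m$. Therefore
$$\bar\rho_j(x)\ge e^{-CJ}N_jh_j\delta_j^2/4 .$$
Sum with weights $(j+1)^{-2}$ and use (4), as in Theorem 1. Integrating over $G_x$ and over $x\in[1/4,3/4]$ gives the lower bound.

For the upper bound let $S_1,\dots,S_J$ be the central linear fits with spans (8), now with $L=1$. Theorem 1 supplies an estimate $m^*$ with risk at most $Cn^{-2s/(2s+1)}\le CR$. Let $\hat m(x)$ be the point of $[\min_jS_j(x),\max_jS_j(x)]$ nearest to $m^*(x)$. Projection onto an interval is a contraction, so
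$$|\hat m-m|\le|m^*-m|+\min_j|S_j-m| .$$
Put $t_j=k_j^{-1/2}$ and $t_{J+1}=\infty$. On $G$, within the range of the data,
$$\mathrm E\big(\min_j|S_j-m|^2\mid X\big)\le\min_j(b_j^2+Ct_j^2)\le Ct_1^2+C\sum_{j=1}^J\min(|b_j|,t_{j+1})^2 .$$
For the last step take the first $j$ with $|b_j|\le t_{j+1}$, and note that $t_j<|b_{j-1}|$ if $j>1$. We have $t_1^2\le4R$, and $t_{j+1}^2\le4^{j+1}D_j^2$ for $j<J$. Lemma 3 bounds the integral by $CR$.

Points outside the range contribute at most $C/n$. So does $G^c$, because Lemma 2(c) gives $|\hat m|\le\|Y\|$, while $\mathrm E(\|Y\|^2\mid X)\le2n$ and $\mathrm P(G^c)\le n^{-3}$. ∎

**Remark 1** Theorem 2 applies to the Supersmoother and the Split Linear Smoother in the form considered by Marhoul and Owen, namely as pointwise convex combinations. With three spans, no weighting rule improves on $n^{-7/11}$ for regressions of bounded variation, or on $n^{-63/79}$ for slopes of bounded variation. One sided windows do not change these rates. For fixed $J$ the proof of the lower bound remains valid even if the weights are chosen with knowledge of $m$. Versions that smooth the combined curve a second time are not covered.

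**Remark 2** For fixed $J\ge2$ the two theorems differ by a power of $\log n$. That factor is the exact cost of deciding how to combine the fits from their own values alone.

**Remark 3** The lower bounds are worst case statements. The regressions in the priors are infinitely differentiable but change with $n$, so there is no conflict with consistency at a fixed regression. The upper bounds use knowledge of $s$, $p$ and $B$. In Theorem 1, a rule that uses the responses to decide which statistics to compute is charged for all those it might compute.

## 5. Proof of Lemmas.

Conditions (I)–(III) are assumed. Lemma 1 collects the arithmetic of the scales. Lemmas 2 and 3 control the variance and bias of running fits. Lemma 4 bounds from below the chance that several running linear fits all err in the same direction.

**Lemma 1:** *(a) For all $J$, $\ \ell/(2s+1)\le\log\Gamma\le C\ell$.*

*(b) $nH_{j+1}D_j^2=L_j$ for $j<J$, and $M_J=1$. For $0\le j\le J$,*
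$$M_j^{1/p}D_jH_j^{1/p-s}=1,\qquad M_jH_jD_j^2=D_j^{2-p}H_j^{sp}=R .$$

*(c) There are constants $\ell_0\ge1$ and $\beta\in(0,1)$ such that, if $\ell\ge\ell_0$, then*
$$H_j/H_{j+1}\ge2^{11}e^{\beta L},\qquad q_j^{1-\lambda}\ge2^{11j},\qquad \log q_j\le C\lambda^{-j}\ell,$$
$$M_j\ge1,\qquad n^{-2/3}\le H_j\le1,\qquad R\ge1/n,\qquad 4^J\le(\log n)^2 .$$

**Proof:** The definition of $H$ gives
$$(2s_J+1)\log\Gamma=\ell+(2s+1)(\lambda-\lambda^J)\log L .$$
Since $0\le\log L\le\ell$, (a) follows.

All identities in (b) except $M_J=1$ follow by substitution, using $s\lambda=1/p-1/2$. The recursion for $q_j$ gives
$$\lambda^j\log q_j=\sum_{i<j}\lambda^i\log(\Gamma/L_i). \tag{11}$$
Hence
$$(1-\lambda)\lambda^J\log q_J=(1-\lambda^J)\log\Gamma-(\lambda-\lambda^J)\log L=-\lambda^J\log H,$$
where the last equality is the definition of $H$. So $Hq_J^{1-\lambda}=1$, that is, $M_J=1$.

For (c) take $\beta=1/(4s+2)$. By (a), $\Gamma/L\ge2^{11}e^{\beta L}$ once $\ell$ is large enough. Inductively $q_j\ge1$ and
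$$H_j/H_{j+1}=(q_{j+1}/q_j)^\lambda=q_j^{1-\lambda}\Gamma/L_j\ge2^{11}e^{\beta L}.$$
Thus $q_j^{1-\lambda}\ge q_j^\lambda\ge2^{11j}$. The upper bound on $\log q_j$ follows from (11) and (a).

The numbers $M_j=q_j^{\lambda-1}/H$ decrease to $M_J=1$, so $M_j\ge1$ and $H\le1$. From $\Gamma\ge1$ we get $H\ge n^{-1/3}$ and $R=\Gamma/(nH)\ge1/n$. Then $H_J=H^{1/(1-\lambda)}\ge H^2\ge n^{-2/3}$. Finally $2^J\le\lambda^{-J}\le\log n$, because $\ell\ge1$. ∎

**Lemma 2:** *(a) $\mathrm P(G^c)\le n^{-3}$.*

*(b) On $G$, if $(\log n)^3\le k\le n$, every window of span $k$ at $x$ lies within $4Bk/n$ of $x$, and the central fit of degree $r$ has $\|w\|^2\le C/k$.*

*(c) Every running linear fit has $\|w\|\le1$. There is a constant $U$ such that, for each $x\in[1/4,3/4]$, the following event $G_x$ has probability at least $1/2$: $G$ holds, and for all $1\le k\le n$ the three linear fits of span $k$ at $x$ have $\|w\|^2\le U/k$.*

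**Proof:** By Chernoff's bounds, the count in a fixed interval $I$ is within a factor two of its mean except with probability
$$2\exp(-n|I|/(8B)). \tag{12}$$
Let $\tau=(\log n)^2/n$, and apply this to a partition of $[0,1]$ into $\lceil4/\tau\rceil$ equal pieces. Any interval $I$ of length at least $\tau$ contains pieces of total length at least $|I|/2$, and is covered by pieces of total length at most $2|I|$. A union bound gives (a).

A typical interval of length $4Bk/n$ contains at least $k$ points. This gives the first assertion of (b).

For the variance, recall that least squares weights have the smallest norm among all weights on the window that reproduce polynomials of the given degree at $x$. Take an interval in $[0,1]$ of length $k/(4Bn)\le1/4$, adjacent to $x$ on a side where the window takes $k$ neighbors. This is possible for central windows at any $x$, and for all windows if $x\in[1/4,3/4]$. Divide the interval into $2r+1$ equal parts, and suppose that all are typical.

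The parts then hold at most $k$ points in total, so all these points lie in the window. Each part holds at least $\lceil ck\rceil$ of them. Form $\lceil ck\rceil$ disjoint sets, each with one point from every odd numbered part. The Lagrange interpolation weights of each set at $x$ are bounded by $(2r+1)^r$. Their average over the sets reproduces polynomials of degree $r$ and has squared norm at most $C/k$. On $G$ the parts are typical when $k\ge(\log n)^3$, which proves (b).

Linear interpolation between the two neighbors of $x$ has weights of norm at most one, so every linear fit has $\|w\|\le1$. By (12), the preceding construction with degree one fails for span $k$ with probability at most $Ce^{-ck}$. Choose a constant $k_*$ so that these probabilities, summed over the three windows and all $k>k_*$, are at most $1/4$. For $k\le k_*$ use $\|w\|^2\le1\le k_*/k$. Together with (a) this proves (c). ∎

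**Lemma 3:** *Let $\ell\ge\ell_0$. Let $b_j(x)$ be the conditional bias of the central fit of degree $r$ and span (8), set to zero outside the range of the data. Suppose $0\le t_{j+1}\le C(4/\lambda)^{j/2}D_j$ for $1\le j<J$, and $t_{J+1}=\infty$. Then on $G$, for all $m\in\mathcal M$,*
$$\sum_{j=1}^J\int_0^1\min(|b_j(x)|,t_{j+1})^2\,dx\le CR .$$

**Proof:** Let $a=4Bk_j/n\le C4^{-j}H_j$, and let $\nu$ be the variation measure of $m^{(s-1)}$. The fit reproduces polynomials of degree $s-1$, and $\sum_i|w_i|\le(2k_j)^{1/2}\|w\|\le C$ by Lemma 2(b). Taylor's formula gives
$$|b_j(x)|\le Ca^{s-1}\nu([x-a,x+a]).$$
The inequalities of Young and Hölder now yield $\|b_j\|_p\le Ca^s$ and $\|b_j\|_\infty\le Ca^{s-1/p}$.

Since $M_J=1$, we have $\|b_J\|_\infty\le CH_J^{s-1/p}=CD_J$. We may therefore replace $t_{J+1}$ by $CD_J$. Using $1-p/2=sp\lambda$ and Lemma 1(b), the $j$th term is at most
$$t_{j+1}^{2-p}\|b_j\|_p^p\le C(4/\lambda)^{jsp\lambda}\,4^{-jsp}D_j^{2-p}H_j^{sp}=C\big(\lambda^{-\lambda}4^{\lambda-1}\big)^{jsp}R .$$
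Here $\lambda^{-\lambda}\le e^{1/e}<3/2$ and $4^{\lambda-1}\le1/2$, so the terms sum to at most $CR$. ∎

**Lemma 4:** *Fix $x\in[1/4,3/4]$, a design in $G_x$, and $J$ spans. With conditional probability at least $e^{-CJ}$, all $3J$ running linear fits at $x$ satisfy $\langle w,\varepsilon\rangle\le-\|w\|$.*

**Proof:** Let $e_a\in\mathbb R^n$ be the indicator of the central window of span $a$, where we allow $a>n$. We first show that $\langle w,e_a\rangle\ge0$ for every running linear fit and every $a$.

In the window of $w$, let $-\mu_-$ and $\mu_+$ be the means of the $\tilde X_i$ to the left and to the right of $x$. Then $-\mu_-\le\tilde x\le\mu_+$. The variance between the two sides equals $\mu_-\mu_+$ and the total variance is one, so $\mu_-\mu_+\le1$. By reflection assume $\tilde x\ge0$. All weights on the right are then positive. Any number of nearest window points on the left have mean $\tilde X_i$ at least $-\mu_-$. Their mean weight is thus at least $(1-\mu_+\mu_-)/|W|\ge0$. This proves the assertion. Also $\langle w,e_a\rangle=1$ whenever $a$ is at least the span of $w$.

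Let $\mathcal U$ be the set of integers $u\ge0$ such that some span lies in $(2^{u-1},2^u]$. It has at most $J$ elements. Put
$$\xi=(2U)^{1/2}\sum_{u\in\mathcal U}2^{-u/2}e_{2^u}.$$
Each of the $3J$ fits, with span $k$, satisfies $\langle w,\xi\rangle\ge(U/k)^{1/2}\ge\|w\|$. Moreover
$$\|\xi\|^2\le4U\sum_{u,v\in\mathcal U}2^{-|u-v|/2}\le24UJ .$$

Let $K$ be the set of $z\in\mathbb R^n$ with $|\langle w,z\rangle|\le\|w\|$ for all $3J$ fits. The inequality of Šidák (1967) states that a centered normal vector $(V_i)$ satisfies $\mathrm P(|V_i|\le a_i\text{ for all }i)\ge\prod_i\mathrm P(|V_i|\le a_i)$. Hence $\mathrm P(\varepsilon\in K)\ge(2/3)^{3J}$. Since $K$ is symmetric,
$$\mathrm P(\varepsilon+2\xi\in K)=e^{-2\|\xi\|^2}\,\mathrm E\big(1_K(\varepsilon)\cosh(2\langle\xi,\varepsilon\rangle)\big)\ge e^{-48UJ}(2/3)^{3J}.$$
On this event every fit has $\langle w,\varepsilon\rangle\le\|w\|-2\langle w,\xi\rangle\le-\|w\|$. ∎

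## 6. References.

Bellec, P.C. (2018) *Optimal Bounds for Aggregation of Affine Estimators*, The Annals of Statistics Vol. 46

Brown, L.D. and Low, M.G. (1996) *A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation*, The Annals of Statistics Vol. 24

Donoho, D.L. and Johnstone, I.M. (1998) *Minimax Estimation via Wavelet Shrinkage*, The Annals of Statistics Vol. 26

Friedman, J.H. and Stuetzle, W. (1982) *Smoothing of Scatterplots*, Stanford University Department of Statistics, Technical Report ORION 003

Goldenshluger, A. and Nemirovski, A. (1997) *On Spatially Adaptive Estimation of Nonparametric Regression*, Mathematical Methods of Statistics Vol. 6

Hartigan, J.A. (1994) *Linear Estimators in Change Point Problems*, The Annals of Statistics Vol. 22

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997) *Optimal Spatial Adaptation to Inhomogeneous Smoothness: An Approach Based on Kernel Estimates with Variable Bandwidth Selectors*, The Annals of Statistics Vol. 25

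Marhoul, J.C. and Owen, A.B. (1984) *Consistency of Smoothing with Running Linear Fits*, Stanford University Department of Statistics, L.C.S. Technical Report No. 8

McDonald, J.A. and Owen, A.B. (1984) *Smoothing with Split Linear Fits*, Stanford University Department of Statistics, Technical Report LCS 007

Nemirovski, A.S., Polyak, B.T. and Tsybakov, A.B. (1985) *Rate of Convergence of Nonparametric Estimates of Maximum-Likelihood Type*, Problems of Information Transmission Vol. 21

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016) *Batched Bandit Problems*, The Annals of Statistics Vol. 44

Pinkus, A. (1985) *n-Widths in Approximation Theory*, Springer

Sadhanala, V., Wang, Y.-X. and Tibshirani, R.J. (2016) *Total Variation Classes Beyond 1d: Minimax Rates, and the Limitations of Linear Smoothers*, arXiv:1605.08400

Šidák, Z. (1967) *Rectangular Confidence Regions for the Means of Multivariate Normal Distributions*, J.A.S.A. 62

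Stone, C.J. (1982) *Optimal Global Rates of Convergence for Nonparametric Regression*, The Annals of Statistics Vol. 10
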